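# A short convergence proof for total variation regularization in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cyclic, the parallel and the fast parallel algorithm of Weinmann, Demaret and Storath for total variation minimization with data in a locally compact Hadamard space. We give one short proof that all three converge to a global minimizer. It covers $\ell^p$ data terms, $q$th variation and Huber terms. The proof estimates the geodesic steps directly and needs neither the theory of proximal mappings nor the convexity of the functional. A brief additional argument removes the assumption of local compactness.

## 1. Introduction

In many imaging problems the pixel values are points of a curved space. Diffusion tensors, for instance, are positive definite matrices, and with the affine invariant metric these matrices form a Hadamard space [11]. Total variation (TV) regularization [13] denoises an image $f$ with values in such a space $(M,d)$ by minimizing

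$$
J(x)=\sum_{i}\varphi\big(d(x_i,f_i)\big)+\alpha\sum_{i\sim j}\psi\big(d(x_i,x_j)\big),\qquad x\in M^{n\times m}. \tag{1.1}
$$

Here $\alpha>0$, the index $i$ runs over the pixels of an $n\times m$ grid, and $i\sim j$ runs over the unordered pairs of horizontal or vertical neighbors. The $\ell^p$-TV$^q$ functional has $\varphi(s)=s^p/p$ and $\psi(s)=s^q/q$ with $p,q\ge1$. Either potential may be replaced by the Huber function with parameters $\tau,\omega>0$,

$$
h(s)=\begin{cases}\tau^2s^2,& s<\omega/(\sqrt2\,\tau),\\ \sqrt2\,\omega\tau s-\omega^2/2,&\text{otherwise.}\end{cases}
$$

Weinmann, Demaret and Storath [15] introduced three algorithms for (1.1). Their main result [15, Theorems 2 and 7] is that all three converge to a minimizer when $M$ is a locally compact Hadamard space. This article gives a simpler proof of that result.

### 1.1. Proximal splitting in Hadamard spaces

The proof in [15] has three stages. First, a case analysis identifies the steps of the algorithms as proximal mappings. Second, the cyclic algorithm is handled by Bačák's convergence theorem [1, Theorem 3.4], which extends work of Bertsekas [3]. That theorem rests on a variational inequality for proximal mappings of convex functions and on a lemma about almost monotone sequences. Third, a corresponding theorem is proved for the parallel algorithm and then adapted to its fast variant. The later accounts known to us, such as [2, 9], rely on the same route.

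Subgradient methods which avoid proximal mappings are analyzed in [8]. They are different algorithms, formulated in spaces with extendable geodesics. Without local compactness, Pischke [12] recently proved weak convergence of the cyclic proximal point method for convex summands satisfying a growth condition.

### 1.2. A direct approach

Every step of the algorithms shortens one geodesic segment. We apply the inequality defining a Hadamard space at the two ends of this segment and add the results. By the quadrilateral inequality, what remains involves only lengths of segments (Lemma 3). This one computation replaces both the determination of the proximal mappings and their variational inequality, for all data and regularizing terms at once. A single summation then treats the three algorithms together, and it also yields the existence of a minimizer.

Several ingredients are not new. The inequalities of Lemma 2 are known, and we include their short proofs. The summation is a condensed form of the argument in [3, 1], which is also used in [15]. Viewing cyclic and parallel methods as one scheme is the idea of string averaging [5, 10]. Our contributions are the direct estimate of Lemma 3, the resulting short proof, and the strong convergence in arbitrary Hadamard spaces (Theorem 4), which we have not found in the literature.

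### 1.3. Organization of the article

Section 2 describes the algorithms. Section 3 contains the complete proof of the theorem of [15]. The extension to spaces which are not locally compact is the subject of Section 4.

## 2. Geodesic averaging algorithms for TV minimization

We write $[a,b]_t$ for the point at distance $t$ from $a$ on the geodesic from $a$ to $b$, and we put $a\#_\theta b=[a,b]_{\theta d(a,b)}$. A *Hadamard space* is a complete geodesic metric space in which

$$
d^2(a\#_\theta b,c)\le(1-\theta)\,d^2(a,c)+\theta\, d^2(b,c)-\theta(1-\theta)\,d^2(a,b) \tag{2.1}
$$

for all points $a,b,c$ and all $\theta\in[0,1]$; see [4, 14]. For images $x,y$ we let $D(x,y)=\sum_i d^2(x_i,y_i)$.

Throughout, $\varphi,\psi:[0,\infty)\to[0,\infty)$ are arbitrary convex nondecreasing functions. This includes all the potentials above. Such functions are Lipschitz on bounded intervals.

### 2.1. Splitting of the functional and elementary steps

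Let $E$ be the set of summands of (1.1), which we call *terms*. Each term $e$ has two endpoints, of which $\kappa$ are movable, and a potential $g_e$.

- A *data term* has the endpoints $x_i$ and $f_i$. Only $x_i$ is movable, so $\kappa=1$, and $g_e=\varphi$.
- A *coupling term* has the endpoints $x_i$ and $x_j$. Here $\kappa=2$ and $g_e=\alpha\psi$.

If $\ell_e(x)$ denotes the distance between the endpoints, then $J=\sum_{e\in E}J_e$ with $J_e(x)=g_e(\ell_e(x))$.

The *step* for $e$ with parameter $\lambda>0$ acts on an image $x$ as follows. With $\ell=\ell_e(x)$, let

$$
s=\operatorname*{argmin}_{\sigma\ge0}\Big\{\lambda g_e(\sigma)+\frac{(\ell-\sigma)^2}{2\kappa}\Big\},\qquad t=\frac{\ell-s}{\kappa}. \tag{2.2}
$$

Since $g_e$ is nondecreasing, $0\le s\le\ell$. Each movable endpoint travels the distance $t$ along the geodesic towards the other endpoint, and all other pixels stay fixed. After the step, the endpoints have distance $s$. The first-order condition for the scalar convex problem (2.2) is

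$$
t\,(\sigma-s)\le\lambda\big(g_e(\sigma)-g_e(s)\big)\qquad\text{for all }\sigma\ge0. \tag{2.3}
$$

For the potentials $s$, $s^2/2$ and $h(s)$, we get respectively

$$
t=\min\Big(\lambda,\frac{\ell}{\kappa}\Big),\qquad t=\frac{\lambda\ell}{1+\kappa\lambda},\qquad t=\min\Big(\frac{2\lambda\tau^2\ell}{1+2\kappa\lambda\tau^2},\ \sqrt2\,\lambda\omega\tau\Big),
$$

with $\alpha\lambda$ in place of $\lambda$ for coupling terms. These are the path lengths tabulated in [15]. For general $p$ and $q$, the steps of [15] are defined as proximal mappings. They too agree with (2.2), as the remark after Lemma 3 shows.

### 2.2. The cyclic and the parallel algorithms

Fix positive parameters $\lambda_r$ with $\sum\lambda_r=\infty$ and $\sum\lambda_r^2<\infty$, and partition $E$ into ordered lists $S_1,\dots,S_N$. A *sweep* through a list performs the steps for its terms one after the other.

We start with $x^1=f$. Given $x^r$, let $z^\nu$ be the result of the sweep through $S_\nu$ which starts at $x^r$ and uses the parameter $\lambda_r$. The next iterate is the pixelwise average

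$$
x^{r+1}_i=A(z^1_i,\dots,z^N_i). \tag{2.4}
$$

The algorithms of [15, Sections 2.2–2.4] are the following three instances.

- **Cyclic algorithm.** Here $N=1$ and $A$ is the identity. The list consists of the data terms, then the horizontal and then the vertical coupling terms.
- **Parallel algorithm.** Here $N=5$. The lists are the data terms, the even and the odd horizontal coupling terms, and the even and the odd vertical coupling terms. Terms in the same list share no pixel, so their steps can be done simultaneously. The average $A(z_1,\dots,z_5)$ is the intrinsic mean, that is, the unique minimizer of $\sum_\nu d^2(z_\nu,\cdot)$; see [14, Proposition 4.3].
- **Fast parallel algorithm.** The lists are the same, and $A=\big((z_1\#_{1/2}z_2)\#_{1/2}(z_3\#_{1/2}z_4)\big)\#_{1/5}z_5$. The order in which the five points are inserted may depend on the pixel.

## 3. Convergence in locally compact Hadamard spaces

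We now prove the result of Weinmann, Demaret and Storath.

**Theorem 1.** *Let $M$ be a locally compact Hadamard space. For each of the three algorithms, the iterates $x^r$ converge to a minimizer of $J$. In particular, this holds for all $\ell^p$-TV$^q$ functionals with $p,q\ge1$, and with Huber data or regularizing terms.*

We need two lemmas. In the first, (3.1) is Reshetnyak's quadrilateral inequality, cf. [14, Proposition 2.4]. Inequality (3.2) is a weak form of the variance inequality [14, Proposition 4.4]. For the fast average it was observed in [15].

**Lemma 2.** *For all points of a Hadamard space, and for each of the three averages $A$,*

$$
d^2(a,b')+d^2(b,a')-d^2(a,a')-d^2(b,b')\le2\,d(a,b)\,d(a',b'), \tag{3.1}
$$

$$
d^2\big(A(z_1,\dots,z_N),c\big)\le\frac1N\sum_{\nu=1}^N d^2(z_\nu,c). \tag{3.2}
$$

*Proof.* Let $0<\theta<1$ and $w=a\#_\theta b'$. The triangle and Cauchy–Schwarz inequalities, followed by (2.1), give

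$$
\begin{aligned}
d^2(b,a')&\le\tfrac1\theta\, d^2(w,b)+\tfrac1{1-\theta}\,d^2(w,a')\\
&\le d^2(a,a')+d^2(b,b')-d^2(a,b')+\tfrac{1-\theta}{\theta}\,d^2(a,b)+\tfrac{\theta}{1-\theta}\,d^2(a',b').
\end{aligned}
$$

Taking the infimum over $\theta$ yields (3.1).

For $N=1$, (3.2) is trivial. For the fast average, apply (2.1) four times and drop the negative terms; each $z_\nu$ receives the weight $1/5$. For the intrinsic mean $\bar z$, let $\Phi(c)$ be the right-hand side of (3.2). By minimality and (2.1),

$$
\Phi(\bar z)\le\Phi(\bar z\#_\theta c)\le(1-\theta)\Phi(\bar z)+\theta\Phi(c)-\theta(1-\theta)\,d^2(\bar z,c).
$$

Hence $(1-\theta)\,d^2(\bar z,c)\le\Phi(c)$, and we let $\theta\to0$. ∎

**Lemma 3.** *If the step for $e$ with parameter $\lambda$ takes $x$ to $y$, then for every image $u$,*

$$
D(y,u)-D(x,u)\le2\lambda\big(J_e(u)-J_e(y)\big)-D(x,y). \tag{3.3}
$$

*Proof.* Let $a,b$ be the endpoints of $e$ in $x$, and let $a',b'$ be the corresponding endpoints in $u$. For a data term we take $b=b'=f_i$. Put $\ell=d(a,b)$ and $\ell'=d(a',b')$, and write $t=\theta\ell$ with $\theta\in[0,1]$. We apply (2.1) at both ends of the segment and then use (3.1):

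$$
\begin{aligned}
&d^2([a,b]_t,a')+d^2([b,a]_t,b')-d^2(a,a')-d^2(b,b')\\
&\quad\le\theta\big(d^2(a,b')+d^2(b,a')-d^2(a,a')-d^2(b,b')\big)-2\theta(1-\theta)\ell^2\\
&\quad\le2t\,(\ell'-\ell+t).
\end{aligned}
$$

For a coupling term, the first line equals $D(y,u)-D(x,u)$. For a data term, it exceeds this difference by $d^2([b,a]_t,b)=t^2$. Since $\ell=s+\kappa t$, both cases give

$$
D(y,u)-D(x,u)\le2t\,(\ell'-s)-\kappa t^2 .
$$

Now use (2.3) with $\sigma=\ell'$, and note that $J_e(u)=g_e(\ell')$, $J_e(y)=g_e(s)$ and $D(x,y)=\kappa t^2$. ∎

*Remark.* By (3.3), the value of $\lambda J_e+\frac12D(x,\cdot)$ at $u$ exceeds its value at $y$ by at least $\frac12D(y,u)$. So $y$ is its unique minimizer, which means that the step is the proximal mapping of $\lambda J_e$. For a sum of terms without common pixels, the proximal problem splits into the problems for the single terms. Thus (2.4) gives the algorithms of [15] for all $p$ and $q$.

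*Proof of Theorem 1.* Choose a closed ball of radius $\rho$ containing all $f_i$. By (2.1) and (3.2), with $c$ the center, all computed points stay in this ball. Let $L$ be a Lipschitz constant of $\varphi$ and $\alpha\psi$ on $[0,2\rho+1]$. Taking $\sigma=s+1$ in (2.3) shows that $t\le\lambda_rL$ for every step of the $r$th iteration.

A pixel belongs to at most five terms, so it moves by at most $5\lambda_rL$ during a sweep. Therefore every image $y$ occurring in the sweep satisfies $|J_e(y)-J_e(x^r)|\le10\lambda_rL^2$ for all $e$. Summing (3.3) along the sweep, we obtain for every image $u$

$$
D(z^\nu,u)-D(x^r,u)\le\sum_{e\in S_\nu}\Big(2\lambda_r\big(J_e(u)-J_e(x^r)\big)+20L^2\lambda_r^2\Big).
$$

We average over $\nu$ and apply (3.2) at each pixel. With $C=20L^2|E|/N$, this gives

$$
D(x^{r+1},u)-D(x^r,u)\le\frac{2\lambda_r}{N}\big(J(u)-J(x^r)\big)+C\lambda_r^2. \tag{3.4}
$$

No image $u$ can satisfy $J(u)<\liminf_rJ(x^r)$. Otherwise, summing (3.4) would give $D(x^r,u)\to-\infty$, because $\sum\lambda_r=\infty$ and $\sum\lambda_r^2<\infty$. Hence $J(x^{r_k})\to\inf J$ along a subsequence.

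Closed balls in a complete, locally compact geodesic space are compact (Hopf–Rinow theorem, [4, Proposition I.3.7]). So we may assume that $x^{r_k}$ converges to an image $x^*$, which is a minimizer since $J$ is continuous. For $u=x^*$, the first term on the right of (3.4) is nonpositive. Consequently,

$$
\sup_{r\ge r_k}D(x^r,x^*)\le D(x^{r_k},x^*)+C\sum_{r\ge r_k}\lambda_r^2 .
$$

The right-hand side tends to zero as $k\to\infty$, and so $x^r\to x^*$. ∎

## 4. Convergence in arbitrary Hadamard spaces

Local compactness was used only once, to extract a convergent subsequence from a bounded minimizing sequence. One cannot avoid it by passing to the closed convex hull of the data, since the hull of a finite set need not be compact [6]. It turns out that the data term supplies the compactness we need.

**Theorem 4.** *Let $\varphi$ be strictly increasing, as it is for all $\ell^p$ and Huber data terms. Then the conclusion of Theorem 1 holds in every Hadamard space, with convergence in the metric.*

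We adapt the classical midpoint argument for the existence of means, cf. [1, Theorem 2.4], by first making the distances to the data converge. A related compactness result, for the set of weighted means of finitely many points, is [7, Corollary 6.5]. We use the convexity of the metric in Hadamard spaces [4, Proposition II.2.2]:

$$
d(a\#_{1/2}b,\ a'\#_{1/2}b')\le\tfrac12d(a,a')+\tfrac12d(b,b'). \tag{4.1}
$$

*Proof.* It suffices to show that every bounded sequence of images $y^k$ with $J(y^k)\to\inf J$ has a Cauchy subsequence. Write $J=F+R$, where $F$ is the sum of the data terms. After passing to a subsequence, the finitely many real sequences $d(y^k_i,f_i)$ converge to limits $\rho_i$. Then

$$
F(y^k)\to F_0:=\sum_i\varphi(\rho_i),\qquad R(y^k)\to\inf J-F_0.
$$

Suppose that this subsequence is not Cauchy. Then there are a pixel $j$, an $\varepsilon>0$ and a sequence of index pairs with $k,l\to\infty$ such that $d(y^k_j,y^l_j)\ge\varepsilon$. Let $w^{kl}$ be the pixelwise midpoint of $y^k$ and $y^l$. All upper limits below are taken along these pairs.

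Since $\psi$ is convex and nondecreasing, (4.1) gives $R(w^{kl})\le\frac12R(y^k)+\frac12R(y^l)$. Hence $\limsup R(w^{kl})\le\inf J-F_0$. By (2.1),

$$
\limsup d^2(w^{kl}_i,f_i)\le\rho_i^2\quad\text{for all }i,\qquad\limsup d^2(w^{kl}_j,f_j)\le\rho_j^2-\varepsilon^2/4.
$$

As $\varphi$ is continuous and strictly increasing, $\limsup F(w^{kl})<F_0$. Altogether $\limsup J(w^{kl})<\inf J$, which is impossible. ∎

## 5. Conclusion and future research

The convergence of the cyclic, the parallel and the fast parallel TV algorithm follows from one estimate for shortening a geodesic segment and one summation. For $\ell^p$ and Huber data terms, the iterates converge strongly in every Hadamard space. The argument for Theorem 4 gives no rate of convergence, and a quantitative version for the $\ell^1$ data term would be of interest.

## References

[1] M. Bačák. Computing medians and means in Hadamard spaces. *SIAM J. Optim.*, 24:1542–1566, 2014.

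[2] R. Bergmann, F. Laus, J. Persch, and G. Steidl. Recent advances in denoising of manifold-valued images. arXiv:1812.08540, 2018.

[3] D. Bertsekas. Incremental proximal methods for large scale convex optimization. *Math. Program.*, 129:163–195, 2011.

[4] M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, Berlin, 1999.

[5] Y. Censor, T. Elfving, and G. Herman. Averaging strings of sequential iterations for convex feasibility problems. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*. Elsevier, 2001.

[6] A. Goodwin. A finite set with noncompact closed convex hull in a Hadamard space. arXiv:2609.06455, 2026.

[7] A. Goodwin, A. Lewis, G. López-Acedo, and A. Nicolae. Recognizing weighted means in geodesic spaces. arXiv:2406.03913, 2024.

[8] A. Goodwin, A. Lewis, G. López-Acedo, and A. Nicolae. Stochastic and incremental subgradient methods for convex optimization on Hadamard spaces. arXiv:2412.06730, 2024.

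[9] M. Holler and A. Weinmann. Non-smooth variational regularization for processing manifold-valued data. arXiv:1909.08921, 2019.

[10] R. M. de Oliveira, E. S. Helou, and E. F. Costa. String-averaging incremental subgradients for constrained convex optimization with applications to reconstruction of tomographic images. arXiv:1610.05823, 2016.

[11] X. Pennec, P. Fillard, and N. Ayache. A Riemannian framework for tensor computing. *Int. J. Comput. Vis.*, 66:41–66, 2006.

[12] N. Pischke. Weak convergence of the stochastic proximal point method in metric spaces. arXiv:2605.20805, 2026.

[13] L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[14] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. In *Heat Kernels and Analysis on Manifolds, Graphs, and Metric Spaces*, Contemp. Math. 338, pages 357–390. AMS, Providence, 2003.

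[15] A. Weinmann, L. Demaret, and M. Storath. Total variation regularization for manifold-valued data. *SIAM J. Imaging Sci.*, 7:2226–2257, 2014. Numbering follows the preprint arXiv:1312.7710.
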